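# Why Does Augmentation Raise the Variance? An Elementary Proof under Distributional Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data augmentation can hurt a model even when the labels are exactly invariant. Lawrence et al. (2026) proved this for over-parameterized ridgeless regression with strongly correlated invariant and non-invariant features. Their proof uses the generalized Marchenko–Pastur theorem, two-point deterministic equivalents, and an analysis of the resulting fixed-point equation. We give a short proof that needs none of these. After whitening, each estimator is a right inverse of a Gaussian matrix, and in the limit of strong correlations this inverse is explicit. The only random matrix result we import is the textbook bound on the extreme singular values of a Gaussian matrix. The argument also sharpens the theorem: when the coupling modes outnumber the samples, it locates the threshold at which augmentation switches from raising the variance to lowering it.

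## 1 Introduction

When both the labels and the input distribution are invariant under a group, symmetrizing a predictor cannot increase its squared-error risk (Elesedy & Zaidi, 2021). Many datasets have preferred orientations, however, so that only the labels are invariant. Lawrence et al. (2026) document this *distributional symmetry breaking* and study its cost in linear regression. Their main theorem (Theorem 2 there) gives an over-parameterized model in which augmentation leaves the limiting bias unchanged and increases the variance.

That theorem concerns a degenerate limit, in which all but a set of strong directions lose their variance. The original proof first finds the asymptotic risk for every covariance and every ridge penalty, and then specializes. We work at the degenerate limit from the start, where the problem reduces to linear algebra and chi-squared variables. In this paper, we:

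- Prove the full theorem, almost surely and for deterministic ground truth, without a limiting spectral law or a fixed-point equation (Theorem 2).
- Compute the leading term of the variance gap in both cases of the theorem. In the second case, this replaces a sufficient condition that cannot be met as printed with a sharp threshold (Section 4.2).

## 2 Proposed Approach

With or without augmentation, the learner interpolates $n$ samples using $k$ strong features and $m$ weak ones. Let $t$ be the ratio of weak to strong variance. Augmentation preserves $k$, reduces $m$, and roughly doubles $t$. It therefore suffices to understand one estimator for small $t$.

**Fewer strong features than samples.** The strong features fit $k$ directions of the label vector at negligible cost in norm, and the weak features interpolate the remainder. The limiting estimator is block triangular, and its variance is asymptotically proportional to
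$$\frac{k}{n-k}+\frac{n}{k+m-n}.$$
Reducing $m$ increases this quantity.

**More strong features than samples.** The strong features interpolate on their own. Expanding one matrix inverse shows that the weak features lower the variance by an amount proportional to $mt$. Augmentation doubles $t$, so it hurts when it removes more than half of the weak features.

Appendix A proves both statements with error bounds that do not grow with the dimension.

## 3 Related Work

**Asymptotic risk formulas.** The closest work is Lawrence et al. (2026), to whom the model, the theorem, and the reduction of augmentation to invariant features used here are due. Their analysis starts from the generalized Marchenko–Pastur theorem of Rubio & Mestre (2011). One could shorten it by quoting the risk formulas of Hastie et al. (2022) or Richards et al. (2021), the latter of whom study our two-level covariance as the "strong and weak features model". Those formulas rest on the same anisotropic random matrix theory. Oravkin & Rebeschini (2021) use such formulas to show that the variance can diverge as $t\to0$ when $k=n$, the boundary case that the theorem excludes.

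**Elementary analyses of interpolation.** Belkin et al. (2020) treat isotropic Gaussian features using rotational symmetry and inverse Wishart matrices. Our Lemma 1 collects classical facts of this kind. Splitting the spectrum into a strong and a weak part is central to benign overfitting (Bartlett et al., 2020; Lecué & Shang, 2022). There it yields bounds up to constant factors, which are too coarse for the comparison needed here.

**Partially regularized interpolation.** Our block-triangular limit is the partially regularized interpolator of Shen et al. (2023) and Yang & Shen (2024), and its form is their Frisch–Waugh–Lovell decomposition. Reaching such limits through extreme weights is a familiar idea in numerical linear algebra (Van Loan, 1985). We combine this limit with a dimension-free perturbation bound.

## 4 Theory: Augmentation under Strong Correlations

Let $G\le O(d)$ be compact. Write $V_0$ for its space of fixed vectors, $d_0=\dim V_0$, $V_\perp=V_0^\perp$, and $P_0=\mathbb E_g[g]$ for the orthogonal projection onto $V_0$. We observe $y=X\beta+\epsilon$, where $\beta\in V_0$ is deterministic, the $n$ rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$.

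Ridge regression minimizes $\frac1n\|y-Xb\|^2+\lambda\|b\|^2$ over $b$. The augmented version averages this loss over the transformed inputs $gx_i$. We denote their limits as $\lambda\to0$ by $\hat\beta$ and $\hat\beta_{\rm inv}$. The risk of an estimator $\hat b$ is $R_X(\hat b)=\mathbb E[\|\Sigma^{1/2}(\hat b-\beta)\|^2\mid X]$. It is the sum of the bias and the variance,
$$B_X(\hat b)=\|\Sigma^{1/2}(\mathbb E[\hat b\mid X]-\beta)\|^2,\qquad V_X(\hat b)=\operatorname{Tr}\big(\Sigma\operatorname{Cov}(\hat b\mid X)\big).$$

### 4.1 The under-parameterized regime

For contrast, we first recall that augmentation helps when samples are plentiful.

**Theorem 1** (Lawrence et al., 2026). *If $d<n-1$ and $\Sigma\succ0$, then*
$$\mathbb E R_X(\hat\beta)=\frac{\sigma^2d}{n-d-1}\ \ge\ \frac{\sigma^2d_0}{n-d_0-1}=\mathbb E R_X(\hat\beta_{\rm inv}),$$
$$\mathbb E R_X(P_0\hat\beta)=\frac{\sigma^2\operatorname{Tr}(\Sigma^{-1}P_0\Sigma P_0)}{n-d-1}\ \ge\ \frac{\sigma^2d_0}{n-d-1}.$$
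*The last bound is attained if the input distribution is invariant.*

### 4.2 The over-parameterized regime

Fix $d_c<\min(d_0,d-d_0)$ and orthonormal families $v_{0,j}\in V_0$ and $v_{\perp,j}\in V_\perp$. The minimal model of Lawrence et al. is
$$\Sigma=(\sigma_c-\sigma_w)\sum_{j=1}^{d_c}u_ju_j^\top+\sigma_wI,\qquad u_j=\frac{v_{0,j}+v_{\perp,j}}{\sqrt2},\qquad \rho:=\frac{\sigma_w}{\sigma_c}\in(0,1).$$
Strong correlation means $\rho\to0$ with $\sigma_c$ fixed. The coupling factor $C(\beta)$ is defined by $C(\beta)\|\beta\|^2=\sum_{j\le d_c}(v_{0,j}^\top\beta)^2$.

Let $n\to\infty$ with $\|\beta\|$ bounded and $(d,d_0,d_c)/n\to(\gamma,\gamma_0,\gamma_c)$. As in the original, $\gamma_0>1$. We also take $\gamma>\gamma_0$, which is automatic when $\gamma_c>0$. (If $\gamma=\gamma_0$, the formulas below still hold and the limiting variances agree.)

**Order of limits.** For a sequence of random scalars, vectors or matrices, we write $Y_n=O(\eta)$ if
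$$\limsup_{n\to\infty}\|Y_n\|\le C\eta\quad\text{almost surely}.$$
Matrices carry the operator norm. The constant $C$ is deterministic and depends only on $\gamma,\gamma_0,\gamma_c,\sigma,\sigma_c$ and the bound on $\|\beta\|$. In particular, it does not depend on $\rho$. Thus $n\to\infty$ first, at fixed $\sigma_w$. We write $o(1)$ for a term that tends to zero almost surely.

**Theorem 2.** *In the model above, the following hold.*

*(i) If $\gamma_c<1$, both estimators have bias $O(\rho)$, and*
$$V_X(\hat\beta_{\rm inv})-V_X(\hat\beta)=\sigma^2\left(\frac1{\gamma_0-1}-\frac1{\gamma-1}\right)+O(\rho).$$
*Hence augmentation has strictly larger asymptotic variance for all small $\sigma_w>0$, and also in the limit $\sigma_w\to0$.*

*(ii) If $\gamma_c>1$, both estimators have bias*
$$\sigma_c\,C(\beta)\|\beta\|^2\,\frac{\gamma_c-1}{2\gamma_c}+O(\sqrt\rho),$$
*and*
$$V_X(\hat\beta_{\rm inv})-V_X(\hat\beta)=\frac{2\sigma^2\gamma_c}{(\gamma_c-1)^3}\,(\gamma+\gamma_c-2\gamma_0)\,\rho+O(\rho^2).$$
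*Hence, for all small $\sigma_w>0$, augmentation has strictly larger asymptotic variance if $\gamma_0-\gamma_c/2<\gamma/2$, and strictly smaller asymptotic variance if $\gamma_0-\gamma_c/2>\gamma/2$.*

*The conclusions are unchanged if $\lambda\to0$ is taken after $n\to\infty$.*

**Comparison with the original statement.** There are two differences, both in (ii). First, the factor $\sigma_c$ in the bias appears in the appendix of Lawrence et al. but is omitted from their statement.

Second, their condition for larger variance is $\gamma_0-\gamma_c/2<1/2$. Since $\gamma>1$, it implies ours, so Theorem 2 contains their claim. As printed, however, their condition is never satisfied, because $\gamma_0\ge\gamma_c>1$. Both sides of the threshold $\gamma/2$ do occur. Augmentation raises the variance at $(\gamma_c,\gamma_0,\gamma)=(2,3,6)$ and lowers it at $(2,6,9)$.

## 5 Conclusion

In the minimal model, augmentation does harm by discarding weak features that would otherwise absorb label noise. This can be read directly from the limiting estimator. Our argument is specific to Gaussian inputs and strong correlations, which is the setting of the theorem. It does not give the exact risk at a fixed $\sigma_w$ or for a general covariance, for which deterministic equivalents remain the appropriate tool.

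## A Proofs

The appendix is arranged as follows.

- A.1 proves the Gaussian estimates we need.
- A.2 expresses both estimators through one matrix $M$.
- A.3 approximates $M$ and proves Theorem 2.
- A.4 proves Theorem 1, for completeness.

### A.1 Gaussian estimates

For a matrix $H$ of any shape, let $H^+$ be its pseudoinverse and let $\tau(H)=\|H\|_F^2/n$. We call $H$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/n)$.

We use one result from the literature (Davidson & Szarek, 2001, Theorem II.13). For $a\le b$ and $r>0$, with probability at least $1-2e^{-r^2/2}$, all singular values of an $a\times b$ matrix with i.i.d. $\mathcal N(0,1)$ entries lie in
$$[\sqrt b-\sqrt a-r,\ \sqrt b+\sqrt a+r].\tag{1}$$

**Lemma 1.** *Let $H$ be an $a\times b$ Gaussian matrix, where $a/n$ and $b/n$ have finite limits, on which the constants may depend. Then $H=O(1)$, and:*

*(a) If $S_1,S_2=O(1)$ and $(S_1,S_2)$ is independent of $H$, then $\tau(S_1HS_2)=\tau(S_1)\tau(S_2)+o(1)$.*

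*If moreover $\lim (b-a)/n>0$, then $H^+=O(1)$, and:*

*(b) $\tau(H^+)=\dfrac a{b-a}+o(1)$ and $\tau\big((HH^\top)^{-1}\big)=\dfrac{nab}{(b-a)^3}+o(1)$.*

*(c) $\|(I-H^+H)u\|^2=(1-a/b)\|u\|^2+o(1)$ for bounded deterministic vectors $u$.*

*Proof.* The norm bounds follow from (1) with $r=n^{1/4}$ and the Borel–Cantelli lemma. Applied to single rows, with a union bound, the same argument shows that $(\chi^2_j-j)/n\to0$ almost surely, uniformly over any linear number of chi-squared variables with $j/n$ bounded.

(a) Condition on $S_1,S_2$, and let $\mu_i$ and $\nu_j$ be the eigenvalues of $S_1^\top S_1$ and $S_2S_2^\top$. By rotational invariance, $\tau(S_1HS_2)$ has the law of $n^{-2}\sum_{i,j}\mu_i\nu_j\xi_{ij}^2$ with i.i.d. standard normal $\xi_{ij}$. Its mean is $\tau(S_1)\tau(S_2)$. By Chebyshev's inequality, it deviates from the mean by more than $\delta\|S_1\|^2\|S_2\|^2$ with probability at most $2ab/(\delta^2n^4)$. This is summable in $n$ for each $\delta>0$.

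(b) Put $\Gamma=nHH^\top$. Regress row $i$ of $\sqrt nH$ on the other rows, obtaining coefficients $w_i$ and a residual sum of squares $q_i\sim\chi^2_{b-a+1}$. By block inversion, column $i$ of $\Gamma^{-1}$ has diagonal entry $1/q_i$ and remaining entries $-w_i/q_i$. Hence
$$\tau(H^+)=\sum_{i=1}^a\frac1{q_i},\qquad \tau\big((HH^\top)^{-1}\big)=n\sum_{i=1}^a\frac{1+\|w_i\|^2}{q_i^2}.$$
Given the other rows, whose Gram matrix we call $\Gamma_{-i}$, we have $w_i\sim\mathcal N(0,\Gamma_{-i}^{-1})$. So $\|w_i\|^2$ has the law of $\xi^\top\Gamma_{-i}^{-1}\xi$ for an independent standard normal vector $\xi$. By rotational invariance, this is the law of $\|\xi\|^2(\Gamma_{-i}^{-1})_{11}\sim\chi^2_{a-1}/\chi^2_{b-a+2}$. Thus $q_i/(b-a)=1+o(1)$ and $1+\|w_i\|^2=b/(b-a)+o(1)$ uniformly in $i$, which gives both formulas.

(c) The kernel of $H$ is a uniformly random subspace of dimension $b-a$. The squared projection of $u$ onto it therefore has the law of $\|u\|^2\sum_{i\le b-a}\xi_i^2\big/\sum_{i\le b}\xi_i^2$, and both sums are chi-squared. ∎

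### A.2 Reduction to a single interpolator

Write a candidate coefficient vector as $b=b_0+b_\perp\in V_0\oplus V_\perp$. Since $\mathbb E_g[g^\top b_\perp]=0$,
$$\mathbb E_g\big(y_i-(gx_i)^\top b\big)^2=(y_i-x_i^\top b_0)^2+\mathbb E_g\big((gx_i)^\top b_\perp\big)^2.$$
The augmented ridge objective is therefore minimized at $b_\perp=0$. So augmentation is ordinary regression in $V_0$ on the features $P_0x_i$. Because $\beta\in V_0$, this regression is well specified, and its risk is measured in its own covariance
$$P_0\Sigma P_0=\frac{\sigma_c-\sigma_w}2\sum_{j\le d_c}v_{0,j}v_{0,j}^\top+\sigma_wP_0.$$

In a suitable orthonormal basis, each method is thus minimum-norm interpolation with covariance $sD$, where $D=\operatorname{diag}(I_k,tI_m)$ and $k=d_c$. Split $\beta=(\beta_1,\beta_2)$ accordingly, and let $\phi=\lim(k+m)/n>1$. The parameters are as follows.

| | $\phi$ | $s$ | $t$ | $\Vert\beta_1\Vert^2$ |
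|---|---|---|---|---|
| $\hat\beta$ | $\gamma$ | $\sigma_c$ | $\rho$ | $C(\beta)\Vert\beta\Vert^2/2$ |
| $\hat\beta_{\rm inv}$ | $\gamma_0$ | $\sigma_c(1+\rho)/2$ | $2\rho/(1+\rho)$ | $C(\beta)\Vert\beta\Vert^2$ |

For either method, write the design matrix as $\sqrt{ns}\,FD^{1/2}$. Here $F=[Z\ \ W]$ is Gaussian, $Z$ has $k$ columns, and $W$ has $m$ columns. The minimum-norm interpolator $\hat b$ then satisfies $(sD)^{1/2}\hat b=My/\sqrt n$, where
$$M=\begin{pmatrix}Z^\top\\ tW^\top\end{pmatrix}K^{-1},\qquad K=ZZ^\top+tWW^\top,\qquad FM=I.\tag{2}$$
Put $\theta=\sqrt s\,(\beta_1,\sqrt t\,\beta_2)$, so that $y=\sqrt nF\theta+\epsilon$. The bias and variance become
$$B_X=\|\theta-MF\theta\|^2,\qquad V_X=\sigma^2\tau(M).\tag{3}$$

### A.3 Proof of Theorem 2

In each case we compute $\tau(M)$. Along the way we show that
$$M=O(1),\qquad MZ=\begin{pmatrix}Z^+Z\\0\end{pmatrix}+O(t),\tag{4}$$
which will determine the bias. Throughout, $n$ is large, and all Gaussian matrices have full rank almost surely.

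#### A.3.1 Variance when $\gamma_c<1$

Multiplying $F$ on the left by an orthogonal matrix does not change $\tau(M)$, $\|M\|$ or $MZ$. Choosing this matrix from the QR decomposition of $Z$, we may assume
$$F=\begin{pmatrix}T&W_1\\0&W_2\end{pmatrix},\qquad\text{and we define}\qquad M_0=\begin{pmatrix}T^{-1}&-T^{-1}W_1W_2^+\\0&W_2^+\end{pmatrix}.$$
Here $T$ is $k\times k$ and has the same singular values as $Z$. The rotation depends only on $Z$, so $W_1,W_2$ are Gaussian and $T,W_1,W_2$ are independent. The block $W_2$ is $(n-k)\times m$, and $(m-(n-k))/n\to\phi-1>0$. Hence $FM_0=I$. By Lemma 1 applied to $Z^\top$, $W_1$ and $W_2$, the matrices $T^{-1}$, $W_1$, $W_2^+$ and $M_0$ are all $O(1)$.

The key step is the deterministic bound
$$\|M-M_0\|\le t\,\big(1+\|T^{-1}W_1\|^2\big)\,\|M_0\|.\tag{5}$$
To prove it, fix $z\in\mathbb R^n$ and put $v=M_0z$ and $h=Mz-v$. Since $Fh=0$,
$$h_1=-T^{-1}W_1h_2,\qquad W_2h_2=0.$$
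The vector $v_2$ lies in the row space of $W_2$, so $\langle v_2,h_2\rangle=0$. By (2),
$$t\langle v_1+h_1,h_1\rangle+\langle v_2+h_2,h_2\rangle=t\langle K^{-1}z,Fh\rangle=0.$$
It follows that $\|h_2\|^2\le-t\langle v_1,h_1\rangle\le t\|v\|\|h\|$. Combining this with $\|h\|^2\le(1+\|T^{-1}W_1\|^2)\|h_2\|^2$ proves (5).

Thus $M=M_0+O(t)$. This gives (4), since $M_0Z=\binom{I}{0}$ and $Z^+Z=I$. Taking the normalized trace of the $n\times n$ identity $M^\top M=M_0^\top M_0+O(t)$ gives $\tau(M)=\tau(M_0)+O(t)$. By Lemma 1(a),
$$\tau(M_0)=\tau(T^{-1})+\tau(T^{-1})\tau(W_2^+)+\tau(W_2^+)+o(1).$$
By Lemma 1(b), $\tau(T^{-1})\to\gamma_c/(1-\gamma_c)$ and $\tau(W_2^+)\to(1-\gamma_c)/(\phi-1)$. Therefore
$$\tau(M)=\frac{\gamma_c}{1-\gamma_c}+\frac1{\phi-1}+O(t).$$
Subtracting the value at $\phi=\gamma$ from the value at $\phi=\gamma_0$, and using $t\le2\rho$, gives the variance gap in (i).

#### A.3.2 Variance when $\gamma_c>1$

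Put $A=ZZ^\top$ and $E=WW^\top$. By Lemma 1, the matrices $A$, $A^{-1}$ and $E$ are $O(1)$. So is $K^{-1}$, because $K\succeq A$. Using the identity $K^{-1}=A^{-1}-tK^{-1}EA^{-1}$ twice gives
$$K^{-1}=A^{-1}-tA^{-1}EA^{-1}+O(t^2).$$
In particular, $M=\binom{Z^+}{0}+O(t)$, which gives (4). Moreover,
$$M^\top M=K^{-1}(A+t^2E)K^{-1}=A^{-1}-2tA^{-1}EA^{-1}+O(t^2),$$
so $\tau(M)=\tau(Z^+)-2t\,\tau(A^{-1}W)+O(t^2)$. Apply Lemma 1(a) with $S_1=A^{-1}$ and $S_2=I_m$, and then Lemma 1(b) with $H=Z$. This yields
$$\tau(M)=\frac1{\gamma_c-1}-\frac{2\gamma_c}{(\gamma_c-1)^3}\,(\phi-\gamma_c)\,t+O(t^2).$$
The product $(\phi-\gamma_c)t$ equals $(\gamma-\gamma_c)\rho$ without augmentation and $2(\gamma_0-\gamma_c)\rho+O(\rho^2)$ with it. Subtracting gives the variance gap in (ii).

#### A.3.3 Bias

We have $\theta=\sqrt s\,(\beta_1,0)+O(\sqrt t)$ and $F=O(1)$. So in both cases (4) gives
$$\theta-MF\theta=\sqrt s\begin{pmatrix}(I-Z^+Z)\beta_1\\0\end{pmatrix}+O(\sqrt t).$$
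If $\gamma_c<1$, then $Z^+Z=I$, and (3) gives $B_X=O(t)$. If $\gamma_c>1$, Lemma 1(c) gives
$$B_X=s\|\beta_1\|^2(1-1/\gamma_c)+O(\sqrt t).$$
Both rows of the table have $s\|\beta_1\|^2=\sigma_cC(\beta)\|\beta\|^2/2+O(\rho)$ and $t\le2\rho$. This proves both bias formulas.

#### A.3.4 The ridgeless limit

A penalty $\lambda>0$ replaces $K$ by $K+(\lambda/s)I$ in the definition of $M$, and (3) holds for the resulting matrix $M^\lambda$. Since $K\succeq tFF^\top$ and $st=\sigma_w$,
$$\|M-M^\lambda\|=\frac\lambda s\,\big\|M\big(K+\tfrac\lambda sI\big)^{-1}\big\|\le\frac{\lambda}{\sigma_w}\|M\|\,\|F^+\|^2.$$
Here $M=O(1)$ by (4), and $F^+=O(1)$ because $\phi>1$. For $\lambda\le\sigma_w$, the bias and variance therefore change by $O(\lambda/\sigma_w)$. So at each fixed $\sigma_w$, sending $\lambda\to0$ after $n\to\infty$ gives the same conclusions. This completes the proof of Theorem 2. ∎

### A.4 Proof of Theorem 1

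As in the original proof, we use the mean of an inverse Wishart matrix. Let $\Gamma=\Sigma^{-1/2}X^\top X\Sigma^{-1/2}$. By the proof of Lemma 1(b), the diagonal entries of $\Gamma^{-1}$ have law $1/\chi^2_{n-d+1}$, with mean $1/(n-d-1)$. The off-diagonal entries are then integrable, and they have mean zero by sign symmetry. Hence $\Sigma^{1/2}(\hat\beta-\beta)$ has second-moment matrix
$$\sigma^2\,\mathbb E\Gamma^{-1}=\frac{\sigma^2I}{n-d-1}.$$
Taking the trace gives the risk of $\hat\beta$. The same computation in $V_0$ gives the risk of $\hat\beta_{\rm inv}$, by the first paragraph of A.2. The first inequality holds because $d_0\le d$.

Finally, let $J=\Sigma^{1/2}P_0\Sigma^{-1/2}$. Since $P_0\beta=\beta$, the expected risk of $P_0\hat\beta$ is $\sigma^2\|J\|_F^2/(n-d-1)$, and
$$\operatorname{Tr}(\Sigma^{-1}P_0\Sigma P_0)=\|J\|_F^2\ge\operatorname{Tr}(J^2)=d_0.$$
If the input distribution is invariant, then $\Sigma$ commutes with every $g\in G$ and hence with $P_0$. In that case $J=P_0$ and equality holds. ∎
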